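# Response-guided dosing without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dynamic programs for response-guided dosing (RGD) prescribe higher doses for worse disease, assuming that a patient's responses in different sessions are independent. We determine when this prescription survives without independence. Single-session distributions lie in a convex uncertainty set, and the dependence across sessions is either unrestricted or limited by interval and divergence bounds. The model has finitely many decreasing convex dose-response curves and increasing convex disutilities.

If the gaps between the curves never widen with dose, a monotone policy is minimax optimal among all history-dependent policies. With unrestricted dependence, any known full-support single-session distribution, and at least two sessions, this condition is also necessary for monotonicity to hold for all disutilities. When all gaps strictly widen at some dose, as in linear response, monotonicity fails for some disutilities however weak the permitted dependence. In linear examples with unrestricted dependence, monotone policies secure an arbitrarily small fraction of the attainable benefit of treatment. We also find the robust value of a course divided into $T$ small sessions, up to an error of sharp order $T^{-1/2}$.

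**Keywords:** dependent dose-response; robust dynamic programming; monotone policies; medical treatment planning

## 1 Background and motivation

A patient's early response to a drug often predicts the later response. In hepatitis C, for example, patients without an early virologic response to interferon-based therapy rarely benefit from the rest of the course [5]. A poor measurement therefore carries two messages: the patient needs more treatment, and treatment may be less effective in this patient. Response-guided dosing (RGD), which adjusts doses to such measurements, must weigh one against the other.

The stochastic dynamic program (DP) of Kotas and Ghate [9] captures the first message. They showed under convexity assumptions that it is optimal to give more drug when the disease is worse. Sinha, Kotas, and Ghate [15] extended this result to a probability mass function (pmf) of the dose-response parameter that is known only up to intervals. Both papers start from parameters that are independent across sessions, an assumption that [15] acknowledges as restrictive. The worst case found in [15] is again independent and identically distributed, so the second message never arises. Bayesian learning of the dose-response distribution was studied in [10], but this requires a prior.

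We ask whether monotone dosing remains optimal when the dependence across sessions is unknown. The pmf of each single session may lie in any compact convex set containing a full-support nominal pmf. The dependence may be unrestricted, or limited by interval and divergence bounds. The decision-maker may use the entire history, and may thus try to learn what kind of responder the patient is.

Under the convexity assumptions of [9], the answer turns on one property, which we call *compression*: the gap between any two dose-response curves never widens as the dose increases. It appears in [15] for a different purpose, namely comparing doses across ambiguity levels.

- With compression, a policy that uses only the current disease condition, and increases in it, is optimal for all of our uncertainty sets (Theorem 3.2).
- Without compression, unrestricted dependence destroys monotonicity for some disutilities. This holds for every known full-support pmf and every course of at least two sessions. If all gaps strictly widen at some dose, arbitrarily weak dependence suffices (Theorem 4.1).
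- For linear dose-response with unrestricted dependence, insisting on monotonicity can forfeit almost all the benefit of treatment (Proposition 6.1).

Section 5 describes the worst-case dependence. For a course of many small sessions, a population with a few latent patient types is nearly worst. For additive noise, interval uncertainty, and unrestricted dependence, the problem reduces exactly to a convex program whose size does not depend on the number of sessions.

Optimization with known marginals and unknown dependence is classical in static problems [1, 12]. Dynamic robust models usually rely on rectangular uncertainty sets [8, 14], since optimal policies may otherwise depend on history [18]. Xin and Goldberg [19] solved a robust inventory model with martingale demand and asked how the posited dependence structure affects optimal policies. Several of our tools have precedents. Attaching multipliers to constraints that couple different histories is familiar from constrained and robust control [2, 7, 16]. Our lattice argument follows Topkis [17] and is close to the treatment of ambiguity-averse preferences by Dziewulski and Quah [6]. The concave envelope in Section 5 has analogues in repeated games [3] and online learning [11], and the example showing that its error term is sharp uses the martingale variation idea of Mertens and Zamir [13].

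## 2 Review of the nominal model

Treatment consists of sessions $t=1,\dots,T$. In session $t$, the disease condition $x_t\in\mathbb R$ is observed, with larger values being worse. A dose $d_t\in D\triangleq[0,\bar d]$ is then given, where $\bar d>0$. The next condition is
$$x_{t+1}=x_t+f(d_t;\Theta_t),$$
where $\Theta_t\in\Omega\triangleq\{\theta_1,\dots,\theta_n\}$ and $n\ge2$. The total disutility is
$$Z=\sum_{t=1}^T c(d_t)+h(x_{T+1}).\tag{1}$$

We write $f_i(d)=f(d;\theta_i)$ and $f(d)=(f_1(d),\dots,f_n(d))$, and let $\Delta$ be the set of pmfs on $\Omega$. "Increasing" and "decreasing" are meant in the weak sense. The following assumptions hold throughout the paper.

**Assumption 2.1** (Dose-response). *Each $f_i$ is continuous, decreasing, and convex on $D$.*

**Assumption 2.2** (Disutilities). *The functions $c:D\to\mathbb R$ and $h:\mathbb R\to\mathbb R$ are continuous, increasing, and convex.*

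Only a bounded range of conditions is reachable, and the disutilities can be made nonnegative there by adding constants. These are therefore the assumptions of [9, 15].

An *interval set* has the form $\{p\in\Delta:p_L\le p\le p_H\}$. Every nonempty interval set contains a pmf $p^*$ that simultaneously maximizes all partial sums $p_1+\dots+p_k$ over the set. This is the worst-case pmf of [15, Equation (8)].

**Theorem 2.3** ([9]; [15, Theorem 3.2]). *If the $\Theta_t$ are independent with a common known pmf, there are optimal doses that increase with $x_t$ in every session. The same holds for the robust DP with an interval set, provided that $f_1\ge\dots\ge f_n$.*

## 3 The robust stochastic DP with dependent responses

Let the baseline condition $x_1$ have a known pmf with finite support, possibly a single point. The *history* at session $t$ is $H_t=(x_1,\Theta_1,\dots,\Theta_{t-1})$, and $H_{T+1}$ is the *trajectory*. A *policy* $\pi$ assigns a dose to each history. It is *Markov* if $d_t=\mu_t(x_t)$, and *monotone* if in addition each $\mu_t$ is increasing.

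Policies form a finite-dimensional compact convex set. On each trajectory, the disutility $Z_\pi$ in (1) is continuous and convex in $\pi$. By Jensen's inequality, nothing is gained by randomizing.

For a law $P$ of the trajectory, let $q_t\in\Delta$ be the conditional pmf of $\Theta_t$ given $H_t$, and let $p_t=E_P[q_t]$ be its marginal pmf. Among laws with the given baseline pmf, consider
$$\mathcal U=\Big\{P:\ p_t\in\mathcal P\ \text{ and }\ q_t\in\mathcal K\text{ a.s. for all }t,\quad A(P)\triangleq\sum_{t=1}^TE_P[a(q_t)]\le Tr\Big\}.\tag{2}$$
We call $\mathcal U$ *admissible* if:

- $\mathcal P\subseteq\Delta$ is compact and convex;
- $\mathcal K=\{q\in\Delta:q_L\le q\le q_H\}$ is an interval set;
- $a(q)=\sum_i a_i(q_i)$, with each $a_i$ continuous and convex on $[0,1]$;
- some nominal pmf $\hat p\in\mathcal P$ satisfies $0\le q_L<\hat p<q_H$ componentwise and $a(\hat p)<r$.

Taking $\mathcal K=\Delta$ and $a=0$ gives *unrestricted dependence*, which we denote by $\mathcal F(\mathcal P)$. Here $\mathcal P$ may be, for instance, an entropy, likelihood, or ellipsoidal set. Taking $\mathcal P=\{\hat p\}$ and a narrow $\mathcal K$ permits only weak dependence. So does taking $\mathcal P=\{\hat p\}$, $a(q)=\sum_iq_i\log(q_i/\hat p_i)$, and a small $r$, because $E_P[a(q_t)]$ is then the mutual information between $\Theta_t$ and $H_t$. Finally, $\mathcal K=\mathcal P$ and $a=0$ gives the interval model of [15].

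The robust problem is
$$v=\min_\pi\max_{P\in\mathcal U}E_P[Z_\pi].\tag{3}$$
The constraints $q_t\in\mathcal K$ are linear in $P$ after multiplication by the probability of the history. The function $A$ is a sum of perspectives of $a$, so it is convex and continuous. Thus $\mathcal U$ is compact and convex. By the minimax theorem, there is a *least favorable* law $P^*\in\mathcal U$ with $\min_\pi E_{P^*}[Z_\pi]=v$. Every optimal policy for (3) attains this minimum.

The set (2) is generally not rectangular, so we attach prices to the constraints that couple histories. For $\varphi=(\varphi_1,\dots,\varphi_T)\in\mathbb R^{nT}$ and $\lambda\ge0$, define the inner problem
$$\rho_t(z)=\max_{q\in\mathcal K}\ \{q\cdot(z-\varphi_t)-\lambda a(q)\},\qquad z\in\mathbb R^n.\tag{4}$$
Starting from $J_{T+1}=h$, define Bellman's equations
$$Q_t(x,d)=c(d)+\rho_t\Big(\big(J_{t+1}(x+f_i(d))\big)_{i=1}^n\Big),\qquad J_t(x)=\min_{d\in D}Q_t(x,d).\tag{5}$$
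The function $\rho_t$ is finite, convex, and increasing in each coordinate. By backward induction, $Q_t$ is continuous, jointly convex, and increasing in $x$, and $J_t$ is finite, convex, and increasing. Let $\mu_t(x)$ be the smallest minimizer in (5). With $\sigma(y)=\max_{p\in\mathcal P}p\cdot y$, put
$$G(\varphi,\lambda)=E[J_1(x_1)]+\sum_{t=1}^T\sigma(\varphi_t)+\lambda Tr.$$

**Assumption 3.1** (Compression). *For all $i,j$, the gap $|f_i(d)-f_j(d)|$ is decreasing in $d$.*

Under compression, two curves that meet stay together, so curves cannot cross. After relabeling, the assumption says that each $f_i-f_{i+1}$ is nonnegative and decreasing. This is the conjunction of Assumptions 3.1 and 4.1 of [15]. It holds for additive noise, and for the inverse-power response $-k\log(d+\theta)$ with $k,\theta>0$.

**Theorem 3.2.** *Let $\mathcal U$ be admissible.*

*(i) The function $G$ is convex, attains its minimum, and satisfies $\min G=v$. At any minimizer, the Markov policy $(\mu_t)$ is optimal for (3).*

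*(ii) If Assumption 3.1 holds, this optimal policy is monotone.*

**Proof of Theorem 3.2:** Claims 1 and 2 give part (i). Claim 3 is a property of the inner problem, and Claim 4 uses it to prove part (ii).

Let $\mathcal U_0$ consist of the laws with the given baseline pmf and with $q_t\in\mathcal K$ almost surely for all $t$. For any function $Z$ of the trajectory, define
$$L(Z,P,\varphi,\lambda)=E_P[Z]+\sum_t\big(\sigma(\varphi_t)-\varphi_t\cdot p_t\big)+\lambda\big(Tr-A(P)\big).$$

**Claim 1:** $\max_{P\in\mathcal U}E_P[Z]=\min_{\varphi,\,\lambda\ge0}\max_{P\in\mathcal U_0}L(Z,P,\varphi,\lambda)$, and the minimum is attained.

**Proof of Claim 1:** For $P\in\mathcal U$ we have $L\ge E_P[Z]$, which gives "$\le$".

For vectors $e_t\in\mathbb R^n$ with zero sum and a scalar $\tau$, let
$$\Gamma(e,\tau)=\sup\{E_P[Z]:P\in\mathcal U_0,\ p_t-e_t\in\mathcal P\text{ for all }t,\ A(P)\le Tr+\tau\}.$$
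This function is concave, bounded above, and increasing in $\tau$. It is finite near the origin, because the independent law with marginals $\hat p+e_t$ is feasible there. It therefore has a supergradient $(\varphi,\lambda)$ at the origin, with $\lambda\ge0$.

Given $P\in\mathcal U_0$ and any $p'_t\in\mathcal P$, take $e_t=p_t-p_t'$ and $\tau=A(P)-Tr$. Then
$$E_P[Z]\le\Gamma(e,\tau)\le\Gamma(0,0)+\sum_t\varphi_t\cdot(p_t-p'_t)+\lambda\big(A(P)-Tr\big).$$
Choosing $p'_t$ to attain $\sigma(\varphi_t)$ yields $L\le\Gamma(0,0)=\max_{\mathcal U}E_P[Z]$.

**End of Proof of Claim 1.**

**Claim 2:** For fixed prices, $\min_\pi\max_{P\in\mathcal U_0}L(Z_\pi,P,\varphi,\lambda)=G(\varphi,\lambda)$, and $(\mu_t)$ attains the minimum.

**Proof of Claim 2:** Apart from the constant $\sum_t\sigma(\varphi_t)+\lambda Tr$, the function $L$ equals
$$E_P\Big[\sum_t\big(c(d_t)-\varphi_t\cdot q_t-\lambda a(q_t)\big)+h(x_{T+1})\Big].$$
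In $\mathcal U_0$, the conditional pmf can be chosen separately at each history. For a fixed policy, the maximum of this expectation is thus $E[Y_1]$, where $Y_{T+1}=h(x_{T+1})$ and
$$Y_t(H)=c(d_t(H))+\rho_t\big(Y_{t+1}(H,\theta_1),\dots,Y_{t+1}(H,\theta_n)\big).\tag{6}$$
A law attains the maximum exactly when its conditional pmfs solve the inner problems in (6) at all histories of positive probability. Since $\rho_t$ is increasing, backward induction gives $Y_t(H)\ge J_t(x_t(H))$, with equality for the policy $(\mu_t)$.

**End of Proof of Claim 2.**

By Claims 1 and 2, any prices satisfy
$$v\le\max_{P\in\mathcal U}E_P[Z_\mu]\le G(\varphi,\lambda).$$
Applying Claim 1 to an optimal policy produces prices with $G\le v$. Also, $\max_{\mathcal U_0}L(Z_\pi,P,\varphi,\lambda)$ is jointly convex in $(\pi,\varphi,\lambda)$, so its partial minimum $G$ is convex. This proves part (i).

**Claim 3:** Let $z,\alpha,\beta\in\mathbb R^n$, with $\alpha_i$ and $\beta_i$ decreasing in $i$.

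(a) $\rho_t(z+\alpha+\beta)+\rho_t(z)\ge\rho_t(z+\alpha)+\rho_t(z+\beta)$.

(b) Suppose $\alpha_i$ is strictly decreasing, $q$ solves (4) at $z$, and $q'$ solves (4) at $z+\alpha$. Then every partial sum of $q'$ is at least the corresponding partial sum of $q$.

**Proof of Claim 3:** For $q,q'\in\mathcal K$, write $F_k$ and $F'_k$ for their partial sums. Let $q^+$ and $q^-$ have partial sums $\max(F_k,F'_k)$ and $\min(F_k,F'_k)$. Then $q^++q^-=q+q'$, and
$$q_i^+=\max(F_{i-1}+q_i,\ F'_{i-1}+q'_i)-\max(F_{i-1},F'_{i-1})$$
lies between $q_i$ and $q'_i$. Hence $q_i^-$ does too. It follows that $q^\pm\in\mathcal K$. By convexity of each $a_i$,
$$a(q^+)+a(q^-)\le a(q)+a(q').$$
Summation by parts gives
$$(q^+-q')\cdot\alpha=\sum_{k<n}\big(\max(F_k,F_k')-F'_k\big)(\alpha_k-\alpha_{k+1})\ge0.\tag{7}$$
The same inequality holds with $q$ in place of $q'$, or $\beta$ in place of $\alpha$.

For (a), let $q$ and $q'$ solve (4) at $z+\alpha$ and $z+\beta$. Using $q^+$ at $z+\alpha+\beta$ and $q^-$ at $z$, we obtain
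$$\rho_t(z+\alpha+\beta)+\rho_t(z)\ge(q+q')\cdot(z-\varphi_t)-\lambda\big(a(q)+a(q')\big)+q\cdot\alpha+q'\cdot\beta.$$
The right side equals $\rho_t(z+\alpha)+\rho_t(z+\beta)$.

For (b), use $q^+$ at $z+\alpha$ and $q^-$ at $z$. This gives
$$\rho_t(z+\alpha)+\rho_t(z)\ge\rho_t(z+\alpha)+\rho_t(z)+(q^+-q')\cdot\alpha.$$
Every term in (7) must therefore vanish, so $F_k\le F_k'$ for all $k$.

**End of Proof of Claim 3.**

**Claim 4:** Under Assumption 3.1, $Q_t$ has decreasing differences and $\mu_t$ is increasing.

**Proof of Claim 4:** Label the curves so that each $f_i-f_{i+1}$ is nonnegative and decreasing. Take $x^-\le x^+$ and $d^-\le d^+$, and put
$$J=J_{t+1},\qquad \xi=x^+-x^-,\qquad y_i=x^-+f_i(d^+),\qquad \gamma_i=f_i(d^-)-f_i(d^+)\ge0.$$
Both $y_i$ and $\gamma_i$ decrease in $i$. Since $J$ is increasing and convex, the increment $J(y+\gamma)-J(y)$ increases in both $y$ and $\gamma\ge0$. Therefore
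$$\alpha_i=J(y_i+\xi)-J(y_i)\qquad\text{and}\qquad\beta_i=J(y_i+\gamma_i)-J(y_i)$$
decrease in $i$. With $z_i=J(y_i)$, convexity also gives $J(y_i+\xi+\gamma_i)\ge z_i+\alpha_i+\beta_i$. Monotonicity of $\rho_t$ and Claim 3(a) now yield
$$Q_t(x^+,d^-)+Q_t(x^-,d^+)\ge Q_t(x^+,d^+)+Q_t(x^-,d^-).\tag{8}$$

Suppose that $d^-=\mu_t(x^+)<\mu_t(x^-)=d^+$. Because $d^+$ is the smallest minimizer at $x^-$, we have $Q_t(x^-,d^+)<Q_t(x^-,d^-)$. Then (8) gives $Q_t(x^+,d^+)<Q_t(x^+,d^-)$, contradicting optimality of $d^-$ at $x^+$.

**End of Proof of Claim 4.**

**End of Proof of Theorem 3.2.**

Problem (3) involves $n^T$ parameter sequences. Theorem 3.2 replaces it by the minimization of a convex function of $nT+1$ prices, each evaluation of which is one recursion in the scalar state $x_t$. The resulting policy does not require the parameters $\Theta_t$ to be observed.

## 4 Failure of monotonicity without compression

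From now on, the baseline $x_1$ is a single point. A policy has a *reversal* if, in some session $t$, two histories satisfy
$$x_t(H)<x_t(H')\qquad\text{and}\qquad d_t(H)>d_t(H').$$
A policy with a reversal is not monotone.

We say that $f$ is *expanding* at $d_0\in(0,\bar d)$ if the curves are differentiable there and can be labeled so that
$$f_1(d_0)>\dots>f_n(d_0)\qquad\text{and}\qquad f_1'(d_0)>\dots>f_n'(d_0).$$
This holds for $f(d;\theta)=-\theta e(d)$ with potencies $\theta\ge0$, whenever $e(d_0)>0$ and $e'(d_0)>0$. Examples are linear response and Emax response with a random maximal effect.

**Theorem 4.1.** *Let $T\ge2$, and let $\mathcal P=\{\hat p\}$ with $\hat p$ of full support. Suppose that either*

*(a) Assumption 3.1 fails and $\mathcal U=\mathcal F(\{\hat p\})$; or*

*(b) $f$ is expanding at some dose and $\mathcal U$ is any admissible set with this $\mathcal P$.*

*Then there are disutilities satisfying Assumption 2.2 for which every optimal policy has a reversal. The two histories involved have positive probability under a least favorable law.*

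**Proof of Theorem 4.1:** We choose disutilities that hold the effect of the dose near that of a value $d_0$. The least favorable law then nearly maximizes the variance of the total response, while the dose tracks the predicted marginal effect of the drug.

In case (b), let $d_0$ be a dose at which $f$ is expanding.

In case (a), some gap $|f_i-f_j|$ is not decreasing. It is continuous on $D$ and locally Lipschitz in the interior, so its derivative is positive on a set of positive measure. Remove from this set the countably many points where some curve is not differentiable. Also remove the points where two curves meet with different slopes. These are isolated zeros of their difference, and hence are countable. Let $d_0$ be a remaining interior point. The gap is nonzero at $d_0$, since its derivative is positive there.

In both cases, write $b_i=f_i(d_0)$, $s_i=-f_i'(d_0)\ge0$, and $\bar s=\max_is_i$. The choice of $d_0$ gives the following.

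- In case (a), some pair has $b_i>b_j$ and $s_i<s_j$, and indices with equal $b$ have equal $s$.
- In case (b), $b_i$ is strictly decreasing and $s_i$ is strictly increasing in $i$.

Take $x_1=0$ without loss of generality. Put $B_t=f(d_0;\Theta_t)$ and $S_t=B_1+\dots+B_t$, with $S_0=0$. Let $\ell$ be a convex, continuously differentiable, Lipschitz function that equals $y^2$ for $|y|\le T\max_i|b_i|$. Define
$$c_\varepsilon(d)=\frac{(d-d_0)_+^2}{2\varepsilon^2},\qquad h_\varepsilon(y)=y+\varepsilon\ell(y).$$
For small $\varepsilon$ we have $1/2\le h_\varepsilon'\le2$, so Assumption 2.2 holds.

Let $P^\varepsilon$ be a least favorable law. If the theorem were false, each small $\varepsilon$ would admit an optimal policy $\pi^\varepsilon$ with no reversal among histories of positive $P^\varepsilon$-probability. Choose a sequence $\varepsilon\to0$ along which $P^\varepsilon\to P^0\in\mathcal U$. Write $q^\varepsilon(H)$ and $q^0(H)$ for the conditional pmfs.

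**Claim 1:** $P^0$ maximizes $E_P[S_T^2]$ over $\mathcal U$.

**Proof of Claim 1:** The constant dose $d_0$ has disutility $h_\varepsilon(S_T)$. Also $f_i(d)\ge b_i-\bar s(d-d_0)_+$, so every policy satisfies
$$Z_\pi\ge h_\varepsilon(S_T)+\sum_t\Big(\frac{(d_t-d_0)_+^2}{2\varepsilon^2}-2\bar s(d_t-d_0)_+\Big)\ge h_\varepsilon(S_T)-2T\bar s^2\varepsilon^2.$$
Hence
$$E_{P^\varepsilon}[h_\varepsilon(S_T)]\ge v\ge\max_{P\in\mathcal U}E_P[h_\varepsilon(S_T)]-2T\bar s^2\varepsilon^2.$$
The mean of $S_T$ is constant over $\mathcal U$. Subtract it, divide by $\varepsilon$, and let $\varepsilon\to0$.

**End of Proof of Claim 1.**

**Claim 2:** If $H$ is a session-$t$ history with $P^0(H)>0$, then under $\pi^\varepsilon$,
$$x_t(H)\to S_{t-1}(H)\qquad\text{and}\qquad c_\varepsilon'(d_t(H))\to q^0(H)\cdot s.$$

**Proof of Claim 2:** Let $s^+(d;\theta)$ and $s^-(d;\theta)$ be the negatives of the right and left derivatives of $f(\cdot;\theta)$. Consider any history $H$ with $P^\varepsilon(H)>0$. Its dose $d$ minimizes $E_{P^\varepsilon}[Z]$ when the doses at all other histories are held fixed. Therefore
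$$c'_\varepsilon(d)\ge E_{P^\varepsilon}\big[h'_\varepsilon(x_{T+1})\,s^+(d;\Theta_t)\mid H\big]\quad\text{if }d<\bar d,\tag{9}$$
$$c'_\varepsilon(d)\le E_{P^\varepsilon}\big[h'_\varepsilon(x_{T+1})\,s^-(d;\Theta_t)\mid H\big]\quad\text{if }d>0.\tag{10}$$

Suppose $d>d_0$. Convexity gives $s^-\le\bar s$, so (10) yields $d-d_0\le2\bar s\varepsilon^2$. For small $\varepsilon$, both inequalities then apply. Moreover, $h'_\varepsilon\to1$ uniformly, and $s^\pm(d;\theta_i)\to s_i$ as $d\downarrow d_0$.

Suppose instead that $d\le d_0$. Then $c'_\varepsilon(d)=0$, and (9) forces $s^+(d;\theta_i)=0$ whenever $q^\varepsilon_i(H)>0$. Each such $f_i$ is constant on $[d,\bar d]$, so $s_i=0$ and $f_i(d)=b_i$.

In both situations, $c'_\varepsilon(d)=q^\varepsilon(H)\cdot s+o(1)$, and $f_i(d)=b_i+o(1)$ whenever $q_i^\varepsilon(H)>0$. If $P^0(H)>0$, these estimates eventually apply to $H$ and to all its predecessors, and $q^\varepsilon(H)\to q^0(H)$.

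**End of Proof of Claim 2.**

**Claim 3:** In some session $t$, there are histories of positive $P^0$-probability with
$$S_{t-1}(H)<S_{t-1}(H')\qquad\text{and}\qquad q^0(H)\cdot s>q^0(H')\cdot s.$$

**Proof of Claim 3:** Consider case (a). We have $E[S_T^2]\le T\sum_tE[B_t^2]$, with equality exactly when $B_1=\dots=B_T$ almost surely. The right side is constant over $\mathcal U$, and the law with $\Theta_1=\dots=\Theta_T$ attains it. By Claim 1, $P^0$ attains it too. Take $t=2$, $H=(x_1,\theta_j)$, and $H'=(x_1,\theta_i)$. Since equal values of $b$ have equal values of $s$, we get $q^0(H)\cdot s=s_j>s_i=q^0(H')\cdot s$.

Consider case (b). Mix the independent law with a small amount of the law with $\Theta_1=\dots=\Theta_T$. The mixture belongs to $\mathcal U$ by the strict inequalities in the definition of admissibility. It has a strictly larger $E[S_T^2]$ than the independent law. By Claim 1, some $t$ therefore satisfies
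$$0<\operatorname{Cov}_{P^0}(S_{t-1},B_t)=\operatorname{Cov}_{P^0}\big(S_{t-1},\,q^0(H_t)\cdot b\big).$$
Thus there are histories of positive probability with $y\triangleq S_{t-1}(H)<y'\triangleq S_{t-1}(H')$ and $q^0(H)\ne q^0(H')$.

Apply Claim 1 of Theorem 3.2 to $Z=S_T^2$. It provides prices at which $P^0$ maximizes $L$ over $\mathcal U_0$. As in (6), the pmf $q^0(H)$ solves the inner problem at $(W_{t+1}(y+b_i))_i$, where
$$W_{T+1}(y)=y^2,\qquad W_t(y)=\rho_t\big((W_{t+1}(y+b_i))_i\big).$$
The same holds for $q^0(H')$ with $y'$ in place of $y$.

Adding a constant to all arguments of $\rho_t$ adds that constant to its value. Induction therefore shows that each $W_t(y)-y^2$ is convex. In particular, $W_{t+1}$ is strictly convex, so
$$\alpha_i=W_{t+1}(y'+b_i)-W_{t+1}(y+b_i)$$
is strictly decreasing in $i$. By Claim 3(b) of Theorem 3.2, the partial sums of $q^0(H')$ dominate those of $q^0(H)$. At least one of these inequalities is strict, and $s_i$ is strictly increasing. Summation by parts gives $q^0(H')\cdot s<q^0(H)\cdot s$.

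**End of Proof of Claim 3.**

Since $c'_\varepsilon$ is increasing, Claims 2 and 3 show that $\pi^\varepsilon$ eventually has a reversal at $H,H'$. Both histories then have positive $P^\varepsilon$-probability, which is a contradiction.

**End of Proof of Theorem 4.1.**

Theorems 3.2 and 4.1(a) combine into the following characterization.

**Corollary 4.2.** *Fix $f$ satisfying Assumption 2.1, a baseline condition, a full-support pmf $\hat p$, and $T\ge2$. The following are equivalent.*

1. *The function $f$ satisfies compression.*
2. *For $\mathcal U=\mathcal F(\{\hat p\})$ and all disutilities satisfying Assumption 2.2, some monotone policy is optimal.*
3. *For every admissible $\mathcal U$ and all disutilities satisfying Assumption 2.2, some monotone policy is optimal.*

Theorem 4.1(b) shows how much Theorem 2.3 relies on independence when the response is expanding. Under exact independence, monotone dosing is optimal for all disutilities. Under any positive mutual-information budget, it is suboptimal for some disutilities, which may depend on the budget.

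## 5 Worst-case dependence

We first consider a course of fixed total strength divided into $T$ small sessions. That is, we replace $f$ and $c$ by $f/T$ and $c/T$, and keep $h,x_1,\mathcal P,\mathcal K,a,r$ fixed. Let $v_T$ be the resulting value of (3).

Define
$$\Phi(q)=\min_{d\in D}\{c(d)+h(x_1+q\cdot f(d))\}.$$
Say that a patient has *type* $q$ if the patient's parameters are independent draws from $q$. Maximizing over finite collections of types $q^j\in\mathcal K$ with probability weights $w_j$, let
$$\bar\Phi=\max\Big\{\sum_jw_j\Phi(q^j):\ \sum_jw_jq^j\in\mathcal P,\ \ \sum_jw_ja(q^j)\le r\Big\}.\tag{11}$$
The maximum is attained because the convex hull of $\{(q,a(q),\Phi(q)):q\in\mathcal K\}$ is compact. Once the types and their mean are fixed, the weights solve a linear program with $n$ equations and one further inequality. Hence $n+1$ types suffice.

Let $M=\max_{d,i,j}|f_i(d)-f_j(d)|$. Let $\Lambda$ be a Lipschitz constant of $h$ on the interval spanned by the points $x_1+f_i(d)$.

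**Theorem 5.1.** *For every admissible set and every $T$,*
$$\bar\Phi\le v_T\le\bar\Phi+\frac{\Lambda M}{2\sqrt T}.$$
*In a population whose types attain (11), every policy has expected disutility at least $\bar\Phi$, even if it is told the patient's type. The order $T^{-1/2}$ cannot be improved in general, even under compression.*

**Proof of Theorem 5.1:** Draw a type according to a maximizer of (11). The conditional pmfs $q_t$ are posterior averages of the types. They lie in $\mathcal K$, and Jensen's inequality gives $E[a(q_t)]\le r$. The marginals lie in $\mathcal P$, so this law belongs to $\mathcal U$.

Given type $q^j$, let $\tilde d_j$ be the expected average dose of an arbitrary policy. Conditionally on the type, $\Theta_t$ is independent of $d_t$. Jensen's inequality for $c$, $f$, and $h$, together with monotonicity of $h$, bounds the conditional expected disutility below by
$$c(\tilde d_j)+h\big(x_1+q^j\cdot f(\tilde d_j)\big)\ge\Phi(q^j).$$
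This proves the lower bound, whether or not the policy knows the type.

For the upper bound, take a least favorable law and choose $d_t$ to attain $\Phi(q_t)$. Then
$$x_{T+1}=\frac1T\sum_t\big(x_1+q_t\cdot f(d_t)\big)+N,$$
where $N$ is an average of $T$ martingale differences with conditional variances at most $M^2/4$. Thus $E|N|\le M/(2\sqrt T)$. By convexity of $h$,
$$v_T\le\frac1T\sum_tE[\Phi(q_t)]+\Lambda E|N|.$$
The distribution of $q_t$ at a uniformly chosen session is feasible in (11). The first term is therefore at most $\bar\Phi$.

For sharpness, take unrestricted dependence with known uniform marginals on $\Omega=\{1,2\}$, and
$$D=[0,1],\quad f(d;\theta)=\frac{\theta}{1+d},\quad c(d)=1+d,\quad h(y)=2(y-1)_+,\quad x_1=0.$$
This $f$ satisfies compression. If $q$ has mean $m\in[1,2]$, then $\Phi(q)=m$, attained at $1+d=m$. Hence $\bar\Phi=3/2$.

Let $\eta=T^{-1/2}$ and $m_1=3/2$. Generate $\Theta_t$ with conditional mean $m_t$, and set
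$$m_{t+1}=m_t+\eta(\Theta_t-m_t).$$
Then $(m_t)$ is a martingale in $[1,2]$, so the marginals are uniform. The conditional variance of $\Theta_t$ is $V_t=(m_t-1)(2-m_t)$. It satisfies $V_1=1/4$ and $E[V_{t+1}]=(1-\eta^2)E[V_t]$.

We have $h(y)\ge m_{T+1}(y-1)$ and $E[m_{T+1}\Theta_t\mid H_t]=m_t^2+\eta V_t$. Every policy therefore satisfies
$$E[Z_\pi]\ge\frac1T\sum_tE\Big[1+d_t+\frac{m_t^2+\eta V_t}{1+d_t}\Big]-\frac32\ge\frac2T\sum_tE\sqrt{m_t^2+\eta V_t}-\frac32.$$
Since $m_t^2+\eta V_t\le3m_t-2\le4$, the square root is at least $m_t+\eta V_t/4$. Consequently,
$$v_T\ge\frac32+\frac{\eta}{8}\Big(1-\big(1-\tfrac1T\big)^T\Big)\ge\bar\Phi+\frac1{13\sqrt T}.$$

**End of Proof of Theorem 5.1.**

Thus, in the worst case over the populations in (11), even perfect knowledge of the patient's type improves on the guarantee of Theorem 3.2 by at most $\Lambda M/(2\sqrt T)$.

We now return to the unscaled model and solve the additive case exactly. Let $f_i(d)=b_i-e(d)$ with $b_1\ge\dots\ge b_n$, where $e$ is increasing and concave. Measure a dose by its effect $u\in I\triangleq e(D)$. The least disutility $C(u)$ of producing effect $u$ is continuous, increasing, and convex on $I$. The optimal rule below feeds back on past disturbances, as do the affine rules of [4] for support-only uncertainty.

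**Theorem 5.2.** *Let $f$ be additive, let $T\ge2$, and let $\mathcal U=\mathcal F(\mathcal P)$ for an interval set $\mathcal P$ with worst-case pmf $p^*$. Then $v$ is the value of the convex program*
$$\begin{aligned}\min_{u_0,\dots,u_n\in I}\quad&C(u_0)+\sum_{i=1}^np_i^*\Big[(T-1)C(u_i)+h\big(x_1+Tb_i-u_0-(T-1)u_i\big)\Big]\\ \text{subject to}\quad&0\le u_i-u_{i+1}\le b_i-b_{i+1},\qquad i=1,\dots,n-1.\end{aligned}\tag{12}$$
*For any solution of (12), it is optimal to use $u_0$ in the first session, and $u_i$ in every session that follows a response $\theta_i$.*

**Proof of Theorem 5.2:** Take a feasible point of (12) and put $g_i=b_i-u_i$. Let $i_t$ be the index of $\Theta_t$. The stated policy has disutility
$$C(u_0)+\sum_{t<T}C(u_{i_t})+h\Big(x_1-u_0+b_{i_T}+\sum_{t<T}g_{i_t}\Big).$$
The sequences $C(u_i)$, $b_i$, and $g_i$ all decrease in $i$. Any law in $\mathcal U$ can be coupled with indices $i_t^*\le i_t$ having marginals $p^*$, and passing to these indices does not lower the disutility.

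For fixed marginals, the expectation of a convex function of a sum is largest when the summands are comonotone [12]. Here this occurs when all indices coincide, and the expectation is then the objective of (12). This proves the upper bound.

For the lower bound, fix any policy. Consider only laws with marginals $p^*$ and $\Theta_1=\dots=\Theta_{T-1}$. Let $u_0$ be the first effect. Let $u_i$ be the average effect over sessions $2,\dots,T$ when the common parameter is $\theta_i$, and put
$$y_i(u)=x_1-u_0+(T-1)(b_i-u).$$
The worst coupling of $\Theta_1$ and $\Theta_T$ solves a transportation problem with payoffs $h(y_i(u_i)+b_j)$. By linear programming duality and convexity of $C$, there is a vector $\psi$ such that the worst-case disutility is at least
$$C(u_0)+p^*\cdot\psi+\sum_ip_i^*\big[(T-1)C(u_i)+W(y_i(u_i))\big],\qquad W(y)\triangleq\max_j\{h(y+b_j)-\psi_j\}.$$
Replace each $u_i$ by the smallest minimizer $u_i'\in I$ of its bracket. Since $W(y)\ge h(y+b_i)-\psi_i$, the resulting bound is at least the objective of (12) at $(u_0,u_1',\dots,u_n')$.

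It remains to check feasibility of this point. Convexity of $W$ gives the bracket decreasing differences in $(b_i,u)$. Hence $u'_i\ge u'_{i+1}$, by the argument following (8).

Suppose that $u'_i-u'_{i+1}>\delta\triangleq b_i-b_{i+1}$. Use $u'_{i+1}+\delta$ in bracket $i$ and $u'_i-\delta$ in bracket $i+1$. This exchanges the two values of $W$ and, by convexity, does not increase the sum of the two values of $C$. Thus $u'_{i+1}+\delta<u_i'$ also minimizes bracket $i$, contradicting the choice of $u'_i$.

**End of Proof of Theorem 5.2.**

The constraints in (12) say that a worse response is followed by a larger dose, and that the extra effect never exceeds the shortfall in the response.

## 6 Examples

We first show that ignoring dependence can be costly even under compression. Take $T=2$, $x_1=0$, $D=[0,1]$, and $f(d;\theta)=\theta-d$. Let $\theta\in\{0,1\}$, where the flare $\theta=1$ has a small probability $\varepsilon$. Put $c(d)=d$ and $h(y)=(y-1)_+/(4\varepsilon)$.

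If the conditional probability of a flare is at most $2\varepsilon$, a unit of dose saves at most $1/2$. The nominal policy therefore never treats. Neither does the robust policy of [15] for the intervals $(1\pm\delta)\hat p$, for any $\delta\le1$. When $\Theta_1=\Theta_2$, never treating has expected disutility $1/4$. Giving one unit after a flare has expected disutility $\varepsilon$ under every law with the given marginals.

The next result quantifies the failure in Theorem 4.1. Define the *benefit* of a policy as the worst-case disutility of never treating minus the worst-case disutility of the policy.

**Proposition 6.1.** *For every $\kappa\ge2$ and $T\ge\kappa^8$, there is an instance with linear dose-response, linear dose disutility, a known two-point marginal, and unrestricted dependence in which the optimal benefit is at least $\kappa-1$, while every monotone policy has benefit at most $3$.*

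**Proof of Proposition 6.1:** Use the scaling of Theorem 5.1 with
$$\Omega=\{1,\kappa^2\},\quad\hat p(\kappa^2)=1/\kappa,\quad D=[0,\kappa^2],\quad f(d;\theta)=-\theta d,\quad c(d)=d,\quad x_1=0.$$
Let $h(y)=-2\sqrt{-y}$ for $y\le-1$, and $h(y)=y-1$ for $y\ge-1$. This function is increasing, convex, and 1-Lipschitz. Never treating has disutility $-1$.

If $q$ has mean $m$, then $\Phi(q)=-m$, attained at $d=m$. Hence $\bar\Phi=-(1+\kappa-1/\kappa)$. Since $M\le\kappa^4$, Theorem 5.1 gives an optimal benefit of at least $\kappa-1/\kappa-1/2\ge\kappa-1$.

Now fix a monotone policy and the law with $\Theta_1=\dots=\Theta_T$. Let $R_t$ and $R_t'$ be the cumulative doses through session $t$ of the patients with parameters $1$ and $\kappa^2$. We show by induction that $R_t'\le R_t+\kappa^2$.

- If $R_{t-1}\le\kappa^2R'_{t-1}$, the first patient is at least as sick and receives at least as large a dose, so the inequality is preserved.
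- Otherwise $R'_{t-1}\le R_{t-1}$, and a single dose is at most $\kappa^2$.

The average doses $d=R_T/T$ and $d'=R'_T/T$ thus satisfy $d\ge d'-\kappa^2/T$.

The tangents to $h$ at $-4$ and $-4\kappa^2$ give $h(y)\ge y/2-2$ and $h(y)\ge y/(2\kappa)-2\kappa$. The expected disutility is therefore at least
$$\begin{aligned}\Big(1-\frac1\kappa\Big)\Big(\frac d2-2\Big)+\frac1\kappa\Big(d'-\frac{\kappa d'}2-2\kappa\Big)&=\Big(1-\frac1\kappa\Big)\frac{d-d'}2+\frac{d'}{2\kappa}-4+\frac2\kappa\\&\ge-\frac{\kappa^2}{2T}-4+\frac2\kappa\ \ge\ -4.\end{aligned}$$
So the benefit is at most $3$.

**End of Proof of Proposition 6.1.**

In this instance, a minority of patients responds very well. A monotone policy cannot treat that minority intensively without giving nearly as much drug to the majority, for whom it does little.

Three limits of our analysis should be noted. First, criterion (3) is evaluated at the start of treatment, so the optimal prices depend on the baseline pmf. Second, general convex sets enter (2) through the marginals, and divergences through their averages. We make no claim about an entropy, likelihood, or ellipsoidal constraint imposed separately at every history. Third, Theorems 3.2 and 4.1 do not decide monotonicity for a particular set of weakly dependent laws when $f$ neither satisfies compression nor is expanding at any dose.
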